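\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ch}{ch}

\begin{document}

\title{On what quantile regression with fixed effects\\ estimates in short panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile regression with individual fixed effects is inconsistent in short panels. Its output is nevertheless often read qualitatively: the effect is positive, or it rises with the quantile, or it has a hump. We ask whether incidental parameter bias can produce such findings. For a single regressor and conditionally independent outcomes we show that it cannot. For every number of periods $T\ge2$, the estimator at quantile $\tau$ is centered at the true slope at another quantile $\varphi(\tau)$, where $\varphi$ is nondecreasing. The whole bias is thus an order-preserving relabeling of the quantiles. The result is exact, allows arbitrary regressor paths and quantile-specific individual effects, and needs neither densities nor moments of the outcome. It gives tests of sign, monotonicity and unimodality whose level is guaranteed for every panel size. The property fails for the minimum distance estimator and for the split-panel jackknife, and it can fail with a second regressor or with serial dependence.
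\end{abstract}

\section{Introduction}

Quantile regression (QR) with individual fixed effects is a common way of studying how the effect of a variable changes along the conditional distribution of an outcome. The standard estimator (FE-QR), due to Koenker (2004), fits one intercept per individual. It is therefore exposed to the problem described by Neyman and Scott (1948). When the number of individuals $n$ grows and the number of periods $T$ does not, it generally converges to the wrong value.

The theory of FE-QR deals with this by letting $T$ grow. Kato, Galvao and Montes-Rojas (2012) obtained a correctly centered normal limit when $n^2(\log n)^3/T\to0$. Galvao, Gu and Volgushev (2020), henceforth GGV, weakened the condition to $n(\log T)^2/T\to0$, both for FE-QR and for the minimum distance estimator (MD-QR) of Galvao and Wang (2015). Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) have recently found the bias of order $1/T$ and justified jackknife corrections for $n=o(T^3)$ under smoothness conditions. Work with fixed $T$ studies identification (Rosen, 2012; Chernozhukov et al., 2013; Khan and Tamer, 2026b), or adds structure and uses other estimators (Canay, 2011; Machado and Santos Silva, 2019; Khan and Tamer, 2026a).

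The simulations in GGV show two regularities. In the location designs FE-QR has no visible bias. In the location-scale designs with symmetric errors, the bias moves the two quartile estimates toward the median slope and leaves their order intact. The first regularity is now understood: if the slope is the same at all quantiles, the profiled score has mean zero for every $T$ (Arellano et al., 2026; Chiang and Wu, 2026; for $T=2$ see Graham, Hahn and Powell, 2009). The second suggests a question about the estimated curve as a whole. Can incidental parameter bias \emph{create} a pattern across quantiles, or can it only conceal one? Bias expansions cannot decide this for a given $T$, since they always leave a remainder of unknown shape.

The main contribution of this paper is an exact answer. Let $\beta_0(\cdot)$ be the true slope function of a scalar regressor, and let $\beta^*(\cdot)$ be the function that FE-QR estimates in a panel of length $T\ge2$. If the outcomes are independent over time given the regressors and the individual effects, then
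\begin{equation}\label{eq:intro}
\beta^*(\tau)=\beta_0(\varphi(\tau)),\qquad 0<\tau<1,
\end{equation}
for a nondecreasing map $\varphi$ from $(0,1)$ into itself. In other words, FE-QR estimates true quantile effects, in their true order, under the wrong labels. Every sign change, rise, fall or mode of $\beta^*$ is also present in $\beta_0$. The absence of bias in the location model is the case of constant $\beta_0$. From \eqref{eq:intro} we derive inference on the shape of $\beta_0$ that is valid in finite samples, with no condition on $n$ and $T$. We also show that MD-QR and the split-panel jackknife can produce patterns that do not exist.

The proof cannot use an expansion, because no parameter is large. Arellano et al.\ (2026) and Chiang and Wu (2026) write the profiled score as a rank statistic, in the tradition of Gutenbrunner and Jure\v{c}kov\'a (1992). For i.i.d.\ observations they express its mean as a beta mixture, and the former paper also has an exact representation without identical distributions. We start from the same rank statistic, but compute its mean as an average over the lines through pairs of observations. Such lines, classified by the number of points below them, are familiar in discrete geometry (Lov\'asz, 1971). The resulting weights do not depend on the trial value of the slope, which lets us compare the estimating equations at several slopes at once.

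The idea that a smoothing operation may be unable to create features comes from the theory of variation diminishing transformations (Karlin, 1968), and has been used in curve estimation by Silverman (1981) and Chaudhuri and Marron (2000). For linear maps, statements like \eqref{eq:intro} are implicit in the corner cutting algorithms of geometric design (Micchelli and Pinkus, 1991). The map from $\beta_0$ to $\beta^*$ is nonlinear, and we need a refinement of Descartes' rule of signs that also controls partial sums. To our knowledge, neither \eqref{eq:intro} nor the preservation of monotonicity has been noted for FE-QR.

Section~\ref{sec:mod} introduces the model and the estimator, and Section~\ref{sec:theo} states the results. Section~\ref{sec:ex} gives examples that mark their limits, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The model and estimator}\label{sec:mod}

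\subsection{The model}

We observe an outcome $Y_{it}$ and a scalar regressor $X_{it}$ for $i=1,\dots,n$ and $t=1,\dots,T$, where $T\ge2$. Write $X_i=(X_{i1},\dots,X_{iT})$. The model is
\begin{equation}\label{eq:model}
Y_{it}=\alpha_i(U_{it})+X_{it}\beta_0(U_{it}),
\end{equation}
where $U_{it}$ is uniform on $(0,1)$ given $(X_i,\alpha_i)$ and the right side is increasing in $U_{it}$. Thus the conditional $\tau$-quantile of $Y_{it}$ is $\alpha_i(\tau)+X_{it}\beta_0(\tau)$. This is the specification in GGV, imposed at every quantile and conditionally on the regressor path. Each individual has an entire unknown function $\alpha_i$, which may be related to $X_i$ in any way. The pairs $(X_i,\alpha_i)$ may be random or fixed. Further regressors are discussed in Section~\ref{sec:controls}.

\subsection{The estimator}

Let $\rho_\tau(e)=e(\tau-\1\{e\le0\})$. The FE-QR estimator $\widehat\beta(\tau)$ is any measurable minimizer of
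\[
b\mapsto\sum_{i=1}^n\min_{a\in\R}\sum_{t=1}^T\rho_\tau(Y_{it}-a-bX_{it}).
\]
Write $\tau=(k+\theta)/T$ with $k$ an integer and $0\le\theta<1$. For residuals with order statistics $e_{(1)}\le\dots\le e_{(T)}$, the inner minimum equals $\tau\sum_te_t-\sum_{j\le k}e_{(j)}-\theta e_{(k+1)}$. It is convex in $b$, and its right derivative is
\[
\Psi_i(b,\tau):=(1-\theta)\Psi_{ik}(b)+\theta\Psi_{i,k+1}(b),\qquad
\Psi_{ik}(b):=\sum_{t=1}^T(X_{it}-\bar X_i)\1\{R_{it}(b)\le k\}.
\]
Here $\bar X_i$ is the individual mean and $R_{it}(b)$ is the rank of $Y_{it}-bX_{it}$ within individual $i$. Among tied residuals, the one with the larger regressor gets the lower rank, and remaining ties are broken by $t$. Note that $\Psi_{i0}=\Psi_{iT}=0$. Put
\[
\Psi(b,\tau):=\sum_{i=1}^n\Psi_i(b,\tau),\qquad S(b,\tau):=\E[\Psi(b,\tau)].
\]
The \emph{FE-QR estimand} $\beta^*(\tau)$ is the zero of $S(\cdot,\tau)$. If individuals are identically distributed, it does not depend on $n$.

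\section{Theory for arbitrary panel length}\label{sec:theo}

\subsection{Basic assumptions}

\begin{itemize}
\item[(A0)] Model \eqref{eq:model} holds, and the triples $(X_i,\alpha_i,U_i)$, with $U_i=(U_{i1},\dots,U_{iT})$, are independent across $i$.
\item[(A1)] The functions $\beta_0$ and $\alpha_i$ are continuous on $(0,1)$, and $u\mapsto\alpha_i(u)+X_{it}\beta_0(u)$ is strictly increasing for all $i,t$.
\item[(A2)] $\E|X_{it}|<\infty$ for all $i,t$. For at least one $i$, the path $X_i$ is nonconstant with positive probability.
\end{itemize}

Under (A1) each outcome has a continuous conditional distribution supported on an interval. The quantile lines of an individual must not cross over the range of that individual's own regressor values. Condition (A2) permits trends, staggered treatments and individuals whose regressor never changes.

\subsection{The independent case}

In this section we assume the following.
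\begin{itemize}
\item[(I)] Given $(X_i,\alpha_i)$, the variables $U_{i1},\dots,U_{iT}$ are independent.
\end{itemize}
This holds when the observations are i.i.d.\ within individuals, as in the independent case of GGV. It does not restrict the dynamics of the regressor. Our main result is the next theorem.

\begin{theorem}\label{th:main}
Assume (A0)--(A2) and (I), and let $n\ge1$ and $T\ge2$ be arbitrary. Then $S(\cdot,\tau)$ has a unique zero $\beta^*(\tau)$ for each $\tau\in(0,1)$, and there is a nondecreasing function $\varphi:(0,1)\to(0,1)$ such that
\[
\beta^*(\tau)=\beta_0(\varphi(\tau))\qquad\text{for all }\tau\in(0,1).
\]
\end{theorem}

The function $\varphi$ depends on $T$ and on the distribution of the data, and it may have jumps and flat parts. The following consequences are immediate.

\begin{corollary}\label{cor:shape}
Under the conditions of Theorem~\ref{th:main}:
\begin{itemize}
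\item[(i)] every value of $\beta^*$ is a value of $\beta_0$;
\item[(ii)] if $\beta_0$ is nondecreasing, nonincreasing, quasi-concave or quasi-convex, so is $\beta^*$;
\item[(iii)] for every $b\in\R$, the function $\beta^*-b$ has no more sign changes than $\beta_0-b$;
\item[(iv)] the total variation of $\beta^*$ is at most that of $\beta_0$.
\end{itemize}
\end{corollary}

As an illustration, take the normal location-scale design of GGV with $n=250$ and $T=25$. The FE-QR biases reported there at $\tau=0.25,0.5,0.75$ correspond to labels $\varphi(\tau)$ of about $0.26,0.50,0.74$.

\begin{remark}[Intuition for the proof]
Join two observations of one individual by a line. Over the range of the regressor, this line crosses the true quantile lines whose levels form some interval $J$. If it crosses them upward, its slope exceeds $\beta_0$ throughout the interior of $J$. If it crosses them downward, its slope is below $\beta_0$ there. Lemma~\ref{lem:rep} shows that $S(b,k/T)$ is the weighted mass of upward lines with slope at most $b$, minus that of downward lines with slope above $b$. The weight involves the probability that exactly $k-1$ of the other observations fall below the line. Each of them does so independently, with a probability in $J$. Larger $k$ therefore favors lines at higher quantiles. If the values of $\beta^*$ could not be found along the graph of $\beta_0$ in the right order, a suitable linear combination of the estimating equations would receive a nonnegative contribution from every line, and could not vanish.
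\end{remark}

Once the label is corrected, unbiased asymptotic normality needs no growth of $T$. For the limit distribution we add one condition.
\begin{itemize}
\item[(F)] $|X_{it}|\le M$. Given $(X_i,\alpha_i)$, the outcome $Y_{it}$ has a density that is at most $f_{\max}$ and is positive in the interior of its support.
\end{itemize}

\begin{theorem}\label{th:clt}
Assume (A0)--(A2) and (I), with identically distributed individuals. Fix $T\ge2$ and $\tau\in(0,1)$. Then $\widehat\beta(\tau)\to\beta_0(\varphi(\tau))$ in probability as $n\to\infty$. If (F) also holds, then
\[
\sqrt n\,\big(\widehat\beta(\tau)-\beta_0(\varphi(\tau))\big)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,L/\Gamma^2),
\]
where $L$ is the variance of $\Psi_1(\beta^*(\tau),\tau)$ and $\Gamma>0$ is the derivative of $\E[\Psi_1(\cdot,\tau)]$ at $\beta^*(\tau)$.
\end{theorem}

Inference on shape does not need a limit at all. Fix $0<\tau_1<\dots<\tau_K<1$ and $\delta\in(0,1)$. Let $d_{it}:=\max_s|X_{it}-X_{is}|$, and define the intervals
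\[
C_j:=\{b:|\Psi(b,\tau_j)|\le r\},\qquad r^2:=\frac12\log\Big(\frac{2K}{\delta}\Big)\sum_{i,t}d_{it}^2 .
\]

\begin{theorem}\label{th:band}
Assume (A0)--(A2) and (I).
\begin{itemize}
\item[(i)] For every $n\ge1$ and $T\ge2$, with probability at least $1-\delta$ there exist $u_1\le\dots\le u_K$ in $(0,1)$ such that $\beta_0(u_j)\in C_j$ for all $j$.
\item[(ii)] Let $(X_i,\alpha_i)$ be nonrandom, let $T\to\infty$, and let $n$ depend on $T$ in any way. Suppose that (F) holds, that $\sum_{i,t}(X_{it}-\bar X_i)^2\ge c_XnT$, and that the densities are at least $f_{\min}$ between their quantiles of orders $\tau_j-2\eta$ and $\tau_j+2\eta$. Here $M,f_{\max},c_X,f_{\min},\eta$ are fixed positive constants. Then $\beta^*(\tau_j)\to\beta_0(\tau_j)$, and $C_j$ has length $O_P((nT)^{-1/2})$.
\end{itemize}
\end{theorem}

By part (i), one may reject that $\beta_0\ge0$ if some $C_j$ lies below zero. One may reject that $\beta_0$ is nondecreasing if some interval lies entirely below an earlier one, and that $\beta_0$ is quasi-concave if some interval lies entirely below both an earlier and a later one. The probability of any false rejection is at most $\delta$. The intervals are conservative, but part (ii) shows that in long panels their length has the usual order. They are not confidence intervals for $\beta_0(\tau_j)$ itself.

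\subsection{The dependent case}

Under serial dependence the order of the values can be lost, as Example~\ref{ex:dep} shows. Their range is still controlled under the following condition.
\begin{itemize}
\item[(D)] For each $i$, $\E[X_{it}\mid U_i]$ does not depend on $t$.
\end{itemize}
This holds if the regressor has a constant mean over time and is independent of $U_i$. No mixing condition is involved.

\begin{theorem}\label{th:dep}
Assume (A0)--(A2) and (D). For all $n,T$ and $\tau$, we have $S(b,\tau)\le0$ if $b<\inf\beta_0$, and $S(b,\tau)\ge0$ if $b\ge\sup\beta_0$. Hence, if the expected criterion $\int_0^bS(c,\tau)\,dc$ has a unique minimizer, that minimizer lies in $[\inf\beta_0,\sup\beta_0]$.
\end{theorem}

\subsection{Controls and unbalanced panels}\label{sec:controls}

Examples~\ref{ex:two} and~\ref{ex:dep} show that Theorem~\ref{th:main} can fail if regressors are added to the fit or if panels of different lengths are pooled. Two modifications of the estimator retain it. In both, (I) is assumed to hold conditionally on the controls $W_{it}$ and on the pattern of observed periods.

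First, the proof of Theorem~\ref{th:main} does not use independence across individuals, and it is unaffected by fixed positive weights. It therefore applies to any collection of possibly overlapping blocks of a common size $q\ge2$, each with its own intercept. In an unbalanced panel one can take all subsets of $q$ periods of each individual. Discrete controls may enter through an arbitrary function $\alpha_i(u,W_{it})$, provided that only blocks on which $W_{it}$ is constant are used.

Second, suppose that \eqref{eq:model} contains an additional term $W_{it}^\top\gamma$ with constant $\gamma$, such as time effects. The conditional mean of $Y_{it}$ is then linear with an additive individual effect. With i.i.d.\ individuals, finite second moments and the usual rank condition, the within least squares estimator $\widehat\gamma$ is consistent for fixed $T$. FE-QR applied to $Y_{it}-W_{it}^\top\widehat\gamma$ then converges to $\beta_0(\varphi(\tau))$. Indeed, for fixed $b$ the individual score has an integrable envelope and is almost surely locally constant in the control coefficient at $\gamma$. The law of large numbers in the proof of Theorem~\ref{th:clt} is therefore unchanged.

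\section{Examples}\label{sec:ex}

\subsection{Design}

The examples are calculations of limits as $n\to\infty$. Most use designs in which the noise is large relative to the effect of the regressor, because the expected score then becomes explicit.

\begin{lemma}\label{lem:weak}
Assume (I). Let $\beta_0\in C^1[0,1]$, let $X_i=(x_1,\dots,x_T)$ be fixed, and let $\alpha_i(u)=\kappa\int_0^uw(v)^{-1}dv$, where $w$ is positive and continuous on $[0,1]$. Then (A1) holds for large $\kappa$. For $1\le k\le T-1$ and $V_k\sim\mathrm{Beta}(k,T-k)$,
\[
\lim_{\kappa\to\infty}\kappa\,\E[\Psi_{ik}(b)]=\frac{T}{T-1}\sum_t(x_t-\bar x)^2\;\E\big[(b-\beta_0(V_k))\,w(V_k)\big].
\]
\end{lemma}

The scores are monotone and their limits are strictly increasing, so the zeros converge as well. For identical individuals with a nonconstant path,
\begin{equation}\label{eq:ratio}
\beta^*(k/T)\longrightarrow\frac{\E[\beta_0(V_k)w(V_k)]}{\E[w(V_k)]}.
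\end{equation}
Strict inequalities between such limits hold for all sufficiently large $\kappa$.

\subsection{Results}

\begin{example}[The labels can be far off]
Take $\beta_0(u)=u$ and let $w$ concentrate near a point $u_0$. By \eqref{eq:ratio}, $\varphi(k/T)$ is close to $u_0$ for every $k$. Thus $|\varphi(\tau)-\tau|$ cannot be usefully bounded without conditions on the densities.
\end{example}

\begin{example}[Minimum distance]
Let $\beta_0\equiv0$, $\alpha_i(u)=u$ and $X_i=(0,0,0,1,1)$. All individuals have the same law, so MD-QR with known weights is the plain average of the individual QR slopes. Each slope is a difference of uniform order statistics, with mean $\lceil2\tau\rceil/3-\lceil3\tau\rceil/4$. On the four intervals into which $1/3$, $1/2$ and $2/3$ divide $(0,1)$, the MD-QR limit is therefore
\[
1/12,\qquad-1/6,\qquad1/6,\qquad-1/12 .
\]
It changes sign three times although the regressor has no effect. The FE-QR limit is zero.
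\end{example}

\begin{example}[Bias correction]
Let $\beta_0(u)=u^2$, $w\equiv1$, $X_i=(0,1,0,1)$ and $\tau=1/4$. The limit \eqref{eq:ratio} is $1/10$ for the full panel and $1/3$ for each half. The split-panel jackknife of Dhaene and Jochmans (2015) gives $2/10-1/3=-2/15$, although the effect is positive at every quantile.
\end{example}

\begin{example}[Two regressors]\label{ex:two}
Let the two coefficient functions be $0$ and $u$, and fix a nonconstant path $(x_t)$. Half of the individuals have regressors $(x_t,x_t)$ and $w=1+\eta g$, with $g$ a polynomial and $\eta>0$ small. The others have regressors $(0,x_t)$ and $w\equiv1$. The criterion splits into a function of $b_1+b_2$ and a function of $b_2$. By \eqref{eq:ratio}, the estimand of the first coefficient at $\tau=k/T$ tends to
\[
\eta\,\E[(V_k-k/T)g(V_k)]\big/\E[1+\eta g(V_k)].
\]
The polynomials $(v-k/T)v^{k-1}(1-v)^{T-k-1}$ vanish at zero to different orders, so they are linearly independent. Hence $g$ can be chosen to give these $T-1$ numbers any prescribed signs. For every $T$, an irrelevant regressor can thus display any sign pattern on this grid. This resembles contamination bias in least squares (Goldsmith-Pinkham, Hull and Koles\'ar, 2024).
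\end{example}

\begin{example}[Serial dependence and unequal lengths]\label{ex:dep}
Let $\beta_0(u)=u$ and $X_i=(0,0,1,1)$. Half of the individuals satisfy (I), with $w$ a probability density concentrated near $1/3$. The others have $U_{i1}=U_{i2}$ independent of $U_{i3}=U_{i4}$, with $w$ a probability density concentrated near $1/6$. Their criterion is twice that of a two-period panel. At $\tau=1/4,1/2,3/4$, Lemma~\ref{lem:weak} gives limiting scores arbitrarily close to
\[
\Big(\frac{16}9,\frac{16}9,\frac49\Big)\Big(b-\frac13\Big)+(1,2,1)\Big(b-\frac16\Big).
\]
The zeros are $41/150>25/102>17/78$. The estimand decreases while $\beta_0$ increases. Reversing each regressor path independently with probability $1/2$ leaves the expected scores unchanged and makes (D) hold. Deleting the repeated observations and doubling the size of the second group gives the same reversal in an unbalanced panel with independent observations.
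\end{example}

\section{Conclusion}\label{sec:conc}

Conditions on $n$ and $T$ are needed to attach an FE-QR estimate to a particular quantile. With one regressor and conditionally independent outcomes, they are not needed to read the estimates as true quantile effects in their true order. Incidental parameter bias can then hide heterogeneity but cannot produce it. MD-QR and the jackknife lack this property, so the uncorrected curve is worth reporting next to them.

Two questions remain open. One is which forms of serial dependence preserve the order in Theorem~\ref{th:main}. The other is whether some estimator has the same property when continuous controls have quantile-specific coefficients.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arellano, M., A. Higgins and M. Weidner (2026): ``Quantile methods in large panels with fixed effects,'' arXiv:2610.38665.
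\item Basu, S., R. Pollack and M.-F. Roy (2006): \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer.
\item Canay, I. A. (2011): ``A simple approach to quantile regression for panel data,'' \emph{Econometrics Journal}, 14, 368--386.
\item Chaudhuri, P. and J. S. Marron (2000): ``Scale space view of curve estimation,'' \emph{Annals of Statistics}, 28, 408--428.
\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013): ``Average and quantile effects in nonseparable panel models,'' \emph{Econometrica}, 81, 535--580.
\item Chiang, H. D. and W. B. Wu (2026): ``Bias correction and inference for panel quantile regression,'' arXiv:2610.36443.
\item Dhaene, G. and K. Jochmans (2015): ``Split-panel jackknife estimation of fixed-effect models,'' \emph{Review of Economic Studies}, 82, 991--1030.
\item Galvao, A. F., J. Gu and S. Volgushev (2020): ``On the unbiased asymptotic normality of quantile regression with fixed effects,'' \emph{Journal of Econometrics}, 218, 178--215; arXiv:1807.11863.
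\item Galvao, A. F. and L. Wang (2015): ``Efficient minimum distance estimator for quantile regression fixed effects panel data,'' \emph{Journal of Multivariate Analysis}, 133, 1--26.
\item Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar (2024): ``Contamination bias in linear regressions,'' \emph{American Economic Review}, 114, 4015--4051.
\item Graham, B. S., J. Hahn and J. L. Powell (2009): ``The incidental parameter problem in a non-differentiable panel data model,'' \emph{Economics Letters}, 105, 181--182.
\item Gutenbrunner, C. and J. Jure\v{c}kov\'a (1992): ``Regression rank scores and regression quantiles,'' \emph{Annals of Statistics}, 20, 305--330.
\item Karlin, S. (1968): \emph{Total Positivity}, Stanford University Press.
\item Kato, K., A. F. Galvao and G. Montes-Rojas (2012): ``Asymptotics for panel quantile regression models with individual effects,'' \emph{Journal of Econometrics}, 170, 76--91.
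\item Khan, S. and E. Tamer (2026a): ``Stationary errors and quantile regression in short panels,'' arXiv:2608.08750.
\item Khan, S. and E. Tamer (2026b): ``Identification in linear quantile panel models,'' arXiv:2609.10925.
\item Koenker, R. (2004): ``Quantile regression for longitudinal data,'' \emph{Journal of Multivariate Analysis}, 91, 74--89.
\item Lov\'asz, L. (1971): ``On the number of halving lines,'' \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.}, 14, 107--108.
\item Machado, J. A. F. and J. M. C. Santos Silva (2019): ``Quantiles via moments,'' \emph{Journal of Econometrics}, 213, 145--173.
\item McDiarmid, C. (1989): ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.
\item Micchelli, C. A. and A. Pinkus (1991): ``Descartes systems from corner cutting,'' \emph{Constructive Approximation}, 7, 161--194.
\item Neyman, J. and E. L. Scott (1948): ``Consistent estimates based on partially consistent observations,'' \emph{Econometrica}, 16, 1--32.
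\item Ramshaw, L. (1989): ``Blossoms are polar forms,'' \emph{Computer Aided Geometric Design}, 6, 323--358.
\item Rosen, A. M. (2012): ``Set identification via quantile restrictions in short panels,'' \emph{Journal of Econometrics}, 166, 127--137.
\item Silverman, B. W. (1981): ``Using kernel density estimates to investigate multimodality,'' \emph{Journal of the Royal Statistical Society B}, 43, 97--99.
\end{list}}

\appendix

\section{Appendix}

\subsection{Technical results used in the proofs}

Consider one individual, drop the index $i$, and condition on $\alpha$ and on a nonconstant path $(x_1,\dots,x_T)$. Let $\ell_u(x):=\alpha(u)+x\beta_0(u)$ be the $u$-th quantile line and $F_t$ the distribution function of $Y_t$. By (A1), $F_t$ is continuous, and $F_t(y)-u$ has the sign of $y-\ell_u(x_t)$ for $u\in(0,1)$.

For a line $\ell$ with slope $B$, define its levels $p_t:=F_t(\ell(x_t))$. Let $p_-$ and $p_+$ be the levels at the smallest and largest $x_t$. Let $J$ be the closed interval with endpoints $p_-$ and $p_+$, let $J^\circ$ be its interior, and call $\eps:=\sign(p_+-p_-)$ the \emph{direction} of $\ell$. Then
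\begin{equation}\label{eq:geo}
p_t\in J\ \text{ for all }t,\qquad\eps\,(B-\beta_0(u))>0\ \text{ for all }u\in J^\circ .
\end{equation}
Indeed, if $u\in(0,1)\setminus J$, the affine function $\ell-\ell_u$ has the same strict sign at both extreme regressor values, and hence at every $x_t$. If $u\in J^\circ$, its sign changes from $-\eps$ to $\eps$.

For $x_s<x_t$, let $\ell_{st}$ be the line through $(x_s,Y_s)$ and $(x_t,Y_t)$, with slope $B_{st}$, interval $J_{st}$ and direction $\eps_{st}$. Its levels at $s$ and $t$ are $U_s$ and $U_t$, so $J_{st}^\circ\ne\emptyset$ almost surely. For $u$ strictly between $U_s$ and $U_t$, the difference $B_{st}-\beta_0(u)$ has the sign of $U_t-U_s$. Hence $\eps_{st}=\sign(U_t-U_s)$. As $(U_s,U_t)\to(u,u)$, the line $\ell_{st}$ tends to $\ell_u$. This gives the following fact.

\medskip\noindent\textbf{Fact 1.} \emph{For every $u\in(0,1)$, $\eta>0$ and $\eps\in\{-1,1\}$, there is positive probability that $\eps_{st}=\eps$, $|B_{st}-\beta_0(u)|<\eta$ and $J_{st}\subset(u-\eta,u+\eta)$.}

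\medskip
Put $N:=T-2$. For $p\in[0,1]^N$, let $\pi_j(p)$ be the probability of exactly $j$ successes in $N$ independent trials with success probabilities $p_1,\dots,p_N$. If $N=0$, then $\pi_0=1$. Let $p^{st}\in J_{st}^N$ collect the levels of $\ell_{st}$ in the periods other than $s$ and $t$.

\begin{lemma}\label{lem:rep}
Under (A1) and (I), for $1\le k\le T-1$ and $b\in\R$,
\[
\E[\Psi_k(b)]=\sum_{(s,t):\,x_s<x_t}(x_t-x_s)\,\E\Big[\pi_{k-1}(p^{st})\big(\1\{B_{st}\le b\}-\1\{\eps_{st}=-1\}\big)\Big].
\]
\end{lemma}

\begin{proof}
Let $Z_{st}$ be the number of observations strictly below $\ell_{st}$. Almost surely the $U_t$ are distinct, no third observation lies on any $\ell_{st}$, and the slopes $B_{st}$ are distinct. The ranks change only when $b$ reaches some $B_{st}$. At that point $s$ moves from rank $Z_{st}+1$ to rank $Z_{st}+2$, and $t$ does the opposite. Hence, for all $b$ and $b'$,
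\begin{equation}\label{eq:jump}
\Psi_k(b)-\Psi_k(b')=\sum_{x_s<x_t}(x_t-x_s)\1\{Z_{st}=k-1\}\big(\1\{B_{st}\le b\}-\1\{B_{st}\le b'\}\big).
\end{equation}

Let $V$ be the midpoint of the $k$-th and $(k+1)$-th smallest $U_t$, and take $b'=\beta_0(V)$. Exactly $k$ observations lie strictly below $\ell_V$, namely those with $U_t<V$, and none lies on it. Therefore $\Psi_k(b')=\sum_t(x_t-\bar x)\1\{U_t<V\}$. This has mean zero because the $U_t$ are exchangeable.

Suppose that $Z_{st}=k-1$. If $V\le\min J_{st}$, then $\ell_{st}\ge\ell_V$ at every regressor value, so at least $k$ observations lie strictly below $\ell_{st}$. If $V\ge\max J_{st}$, then $\ell_{st}\le\ell_V$ at every regressor value, so at least $k+1$ observations lie on or below $\ell_V$. Both are impossible. Thus $V\in J_{st}^\circ$, and \eqref{eq:geo} gives $\1\{B_{st}\le b'\}=\1\{\eps_{st}=-1\}$.

After this substitution, the last factor in \eqref{eq:jump} depends only on $(Y_s,Y_t)$. Take expectations and use $\P(Z_{st}=k-1\mid Y_s,Y_t)=\pi_{k-1}(p^{st})$.
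\end{proof}

The next lemma supplies the linear combination of estimating equations. It is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:sign}
Let $m\ge1$, let $0\le\nu_0<\dots<\nu_m\le N$ be integers, and let $0=v_0<v_1<\dots<v_m<v_{m+1}=1$. There are $\lambda_0,\dots,\lambda_m>0$ such that the functions
\[
A_j:=(-1)^j\lambda_j\pi_{\nu_j},\qquad A:=\sum_{l=0}^mA_l,\qquad H_j:=\sum_{l\le j}A_l,\qquad G_j:=\sum_{l\ge j}A_l
\]
satisfy, for $j=0,\dots,m$,
\begin{align*}
(-1)^jA&\ge0\quad\text{on }[v_j,v_{j+1}]^N,\\
(-1)^jH_j&\ge0\quad\text{on }[v_j,1]^N,\\
(-1)^jG_j&\ge0\quad\text{on }[0,v_{j+1}]^N.
\end{align*}
Moreover, $A(u,\dots,u)>0$ for $0<u<v_1$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}

Write $S_k(b):=S(b,k/T)$. Integrate Lemma~\ref{lem:rep} over $(X_i,\alpha_i)$ and sum over $i$. By (A2) this gives a finite nonzero measure $\mu$ on quadruples $(B,\eps,J,p)$, which depends on neither $k$ nor $b$, such that
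\begin{equation}\label{eq:mu}
S_k(b)=\int\pi_{k-1}(p)\big(\1\{\eps=1,B\le b\}-\1\{\eps=-1,B>b\}\big)\,d\mu,\qquad1\le k\le T-1.
\end{equation}
Almost everywhere under $\mu$, the interval $J$ is nondegenerate and \eqref{eq:geo} holds. The events in Fact 1 have positive $\mu$-measure. The slope $B$ has no atoms because the $F_t$ are continuous.

\medskip\noindent\emph{Step 1: the zeros.}
The function $S_k$ is continuous and nondecreasing. Since $\pi_{k-1}>0$ on $(0,1)^N$, Fact 1 gives $S_k(-\infty)<0<S_k(\infty)$. If $b>\beta_0(u)$ for all $u$, the negative part of \eqref{eq:mu} vanishes by \eqref{eq:geo}, and Fact 1 gives $S_k(b)>0$. Likewise $S_k(b)<0$ if $b<\beta_0(u)$ for all $u$. So every zero of $S_k$ lies in the range of $\beta_0$, which is an interval. By Fact 1 again, $S_k$ is not constant near any point of that range. Hence $S_k$ has exactly one zero $b_k$, and $b_k$ is a value of $\beta_0$.

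The same reasoning applies to $S(\cdot,\tau)$, which is a nonzero nonnegative combination of $S_1,\dots,S_{T-1}$. Its zero is $b_1$ for $\tau\le1/T$ and $b_{T-1}$ for $\tau\ge1-1/T$. For $1\le k\le T-2$, the zero of $(1-\theta)S_k+\theta S_{k+1}$ lies between $b_k$ and $b_{k+1}$. There $S_k$ and $S_{k+1}$ have opposite weak signs, so the zero is monotone in $\theta$.

\medskip\noindent\emph{Step 2: reduction to turning points.}
We shall prove the following claim.

\medskip\noindent\textbf{Claim.} \emph{Let $1\le k_0<\dots<k_m\le T-1$, $c_j:=b_{k_j}$ and $\sigma\in\{-1,1\}$. Suppose that $\sigma(-1)^j(c_j-c_{j+1})>0$ for $0\le j<m$. Then there are $u_0<\dots<u_m$ in $(0,1)$ with $\sigma(-1)^j(\beta_0(u_j)-c_j)\ge0$ for all $j$.}

\medskip
The claim implies the theorem. If all $b_k$ are equal, take $\varphi$ constant. Otherwise choose $1=k_0<\dots<k_m=T-1$ so that $b_k$ is monotone between consecutive $k_j$, and the differences $c_j-c_{j+1}$ are nonzero and alternate in sign. The points $k_1/T,\dots,k_{m-1}/T$ divide $(0,1)$ into $m$ intervals, numbered $0,\dots,m-1$. On the $j$-th, $\beta^*$ moves monotonically from $c_j$ to $c_{j+1}$. For $\tau$ in that interval put
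\[
\varphi(\tau):=\min\{u\in[u_j,u_{j+1}]:\beta_0(u)=\beta^*(\tau)\}.
\]
By the intermediate value theorem, this is well defined and nondecreasing on each interval. The values on different intervals are in the right order by construction.

\medskip\noindent\emph{Step 3: what a failure of the claim implies.}
We use induction on $m$. Step 1 covers $m=0$. Let $m\ge1$. Replacing $(X_{it},\beta_0)$ by $(-X_{it},-\beta_0)$ changes the sign of every $b_k$, so we may take $\sigma=1$. Then $c_0>c_1<c_2>\cdots$. Suppose that no suitable $u_0,\dots,u_m$ exist.

The induction hypothesis gives points $u'_1<\dots<u'_m$ for $c_1,\dots,c_m$, and points $u''_0<\dots<u''_{m-1}$ for $c_0,\dots,c_{m-1}$. We must have $\beta_0<c_0$ on $(0,u'_1)$, for otherwise the first list could be completed. Put $v_0:=0$, $v_{m+1}:=1$ and
\[
v_{j+1}:=\inf\{u>v_j:(-1)^j(\beta_0(u)-c_j)\ge0\},\qquad0\le j<m.
\]
Then $u'_1\le v_1\le u''_0$ and $\beta_0(v_1)=c_0$. By continuity and the strict alternation of the $c_j$, we find successively that $v_j<v_{j+1}\le u''_j$ and
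\begin{equation}\label{eq:hit}
\beta_0(v_{j+1})=c_j,\qquad0\le j<m.
\end{equation}
Moreover,
\begin{equation}\label{eq:side}
(-1)^j(\beta_0(u)-c_j)<0\quad\text{for }v_j<u<v_{j+1},\qquad0\le j\le m.
\end{equation}
For $j<m$ this follows from the definition of $v_{j+1}$. For $j=m$ it holds because otherwise $v_1,\dots,v_m,u$ would satisfy the claim.

Apply Lemma~\ref{lem:sign} with these $v_j$ and $\nu_j=k_j-1$. Since $S_{k_j}(c_j)=0$, equation \eqref{eq:mu} gives
\begin{equation}\label{eq:zero}
0=\sum_{j=0}^m(-1)^j\lambda_jS_{k_j}(c_j)=\int D\,d\mu,\qquad D:=\eps\sum_{j\in E}A_j(p),
\end{equation}
where $E:=\{j:c_j\ge B\}$ if $\eps=1$, and $E:=\{j:c_j<B\}$ if $\eps=-1$.

\medskip\noindent\emph{Step 4: the integrand is nonnegative.}
Split $E$ into maximal runs of consecutive integers, and let $\{g,\dots,h\}$ be one of them. We show that $D_{gh}:=\eps\sum_{j=g}^hA_j(p)\ge0$.

If $j\in E$ and $(-1)^j=-\eps$, then the neighbors of $j$ in $\{0,\dots,m\}$ also belong to $E$, by the alternation of the $c_j$. Therefore $(-1)^g=\eps$ unless $g=0$, and $(-1)^h=\eps$ unless $h=m$.

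By \eqref{eq:geo}, $\eps(c_j-\beta_0(u))>0$ for all $j\in E$ and $u\in J^\circ$. In view of \eqref{eq:hit}, $J^\circ$ contains none of $v_{g+1},\dots,v_{h+1}$. In view of \eqref{eq:side}, $J^\circ$ does not meet $(v_j,v_{j+1})$ if $g\le j\le h$ and $(-1)^j=-\eps$. One of the following cases must therefore occur. We set $H_{-1}=G_{m+1}=0$ and evaluate all functions at $p$.
\begin{itemize}
\item[(a)] $J\subset[v_j,v_{j+1}]$ for some $g\le j\le h$ with $(-1)^j=\eps$. Then
\[
D_{gh}=(-1)^jA+(-1)^{g-1}H_{g-1}+(-1)^{h+1}G_{h+1}.
\]
\item[(b)] $g>0$ and $J\subset[0,v_{g+1}]$. Then $D_{gh}=(-1)^gG_g+(-1)^{h+1}G_{h+1}$.
\item[(c)] $h<m$ and $J\subset[v_{h+1},1]$. Then $D_{gh}=(-1)^hH_h+(-1)^{g-1}H_{g-1}$.
\end{itemize}
Since $p\in J^N$, Lemma~\ref{lem:sign} shows that in each case every term on the right is nonnegative. Hence $D\ge0$ almost everywhere.

Finally, fix $u\in(0,v_1)$. Then $\beta_0(u)<c_0$ and $A(u,\dots,u)>0$. By Fact 1 there is a set of positive $\mu$-measure on which $\eps=1$, $B<c_0$, $J\subset(0,v_1)$ and $A(p)>0$. On this set $0\in E$, and case (a) with $j=g=0$ gives $D\ge A(p)>0$. This contradicts \eqref{eq:zero} and proves the claim.\hfill$\Box$

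\subsection{Proofs of Theorems~\ref{th:clt}--\ref{th:dep}}

\noindent\textbf{Proof of Theorem~\ref{th:clt}.}
By convexity,
\begin{equation}\label{eq:switch}
\{\Psi(b,\tau)>0\}\subset\{\widehat\beta(\tau)\le b\}\subset\{\Psi(b,\tau)\ge0\}.
\end{equation}
Consistency follows from the law of large numbers at $b=\beta^*(\tau)\pm\eta$ and the uniqueness of the zero.

Under (F), let $f_t$ be the conditional density of $Y_t$. Substitute $(Y_s,Y_t)=(a+bx_s,a+bx_t)$ in Lemma~\ref{lem:rep}. The Jacobian is $x_t-x_s$, so the conditional mean of $\Psi_k(b)$ has derivative
\begin{equation}\label{eq:deriv}
\sum_{x_s<x_t}(x_t-x_s)^2\int f_s(a+bx_s)f_t(a+bx_t)\,\pi_{k-1}\big((F_l(a+bx_l))_{l\ne s,t}\big)\,da .
\end{equation}
Each integral is at most $f_{\max}$. It is continuous in $b$, because the densities are bounded and translation is continuous in $L^1$. If $b=\beta_0(u)$, the integrand is positive for $a$ near $\alpha(u)$. Hence $\E[\Psi_1(\cdot,\tau)]$ is continuously differentiable, and $\Gamma>0$ by Theorem~\ref{th:main}.

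The function $\Psi_1(\cdot,\tau)$ is bounded and almost surely continuous at $\beta^*(\tau)$. By the central limit theorem, $n^{-1/2}\Psi(\beta^*(\tau)+z/\sqrt n,\tau)$ converges in law to $\mathcal N(\Gamma z,L)$ for each $z$. Now use \eqref{eq:switch}.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:band}.}
(i) Condition on all $(X_i,\alpha_i)$, and define $S$ and $\beta^*$ under the conditional law. If every path is constant, then $C_j=\R$ and there is nothing to prove. Otherwise Theorem~\ref{th:main} applies.

Changing $Y_{it}$ alters the set of the $k$ lowest residuals of individual $i$ at most by exchanging $t$ with one other period. It therefore changes $\Psi(b,\tau)$ by at most $d_{it}$. The outcomes are independent, so the bounded differences inequality (McDiarmid, 1989) gives
\begin{equation}\label{eq:mcd}
\P\big(|\Psi(b,\tau)-S(b,\tau)|>z\big)\le2\exp\Big(-2z^2\Big/\sum_{i,t}d_{it}^2\Big).
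\end{equation}
Thus $\P(\beta^*(\tau_j)\notin C_j)\le\delta/K$. Take $u_j=\varphi(\tau_j)$ and apply the union bound.

(ii) Write $\tau=\tau_j$, and decrease $\eta$ so that $3\eta<\min(\tau,1-\tau)$. Put $\zeta:=\eta/f_{\max}$. Let $|b-\beta_0(\tau)|\le\zeta/(2M)$ and $|k-\tau T|\le1$, and let $a$ run through $[\alpha(\tau)-\zeta,\alpha(\tau)+\zeta]$. All levels $p_l=F_l(a+bx_l)$ stay within $3\eta/2$ of $\tau$. They are at most $\tau-f_{\min}\zeta/2$ at the left endpoint, and at least $\tau+f_{\min}\zeta/2$ at the right endpoint.

Let $Z$ count the successes in independent trials with probabilities $(p_l)_{l\ne s,t}$, and let $Z_{-l}$ omit trial $l$. For large $T$, Chebyshev's inequality shows that $\P(Z\ge k)$ increases by at least $1/2$ over this range of $a$. Since $\P(Z=k-1)\ge(1-p_l)\P(Z_{-l}=k-1)$ and $1-p_l\ge\eta$, we have almost everywhere
\[
\frac{d}{da}\P(Z\ge k)=\sum_{l\ne s,t}f_l(a+bx_l)\,\P(Z_{-l}=k-1)\le\frac{Tf_{\max}}{\eta}\,\P(Z=k-1).
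\]
Each integral in \eqref{eq:deriv} is therefore at least $f_{\min}^2\eta/(2Tf_{\max})$. Using $\sum_{s<t}(x_t-x_s)^2=T\sum_t(x_t-\bar x)^2$, we obtain $\partial_bS(b,\tau)\ge cnT$ on a fixed neighborhood of $\beta_0(\tau)$, for some constant $c>0$.

At $b=\beta_0(\tau)$, the observations with $U_{it}\le\tau$ have the lowest residuals. Hence $\Psi_i(\beta_0(\tau),\tau)$ differs from the centered variable $\sum_t(X_{it}-\bar X_i)\1\{U_{it}\le\tau\}$ by at most $2M|\sum_t\1\{U_{it}\le\tau\}-\tau T|$. So $|S(\beta_0(\tau),\tau)|\le nM\sqrt T$, and $|\beta^*(\tau)-\beta_0(\tau)|\le M/(c\sqrt T)$ for large $T$.

For fixed $z>0$ and large $T$ it follows that $\pm S(\beta^*(\tau)\pm z/\sqrt{nT},\tau)\ge cz\sqrt{nT}$. Since $r=O(\sqrt{nT})$, the bound on the length follows from \eqref{eq:mcd} and the monotonicity of $\Psi$.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:dep}.}
It suffices to treat one individual and $\tau=k/T$. Let $I$ be the set of periods with the $k$ smallest $U_t$, with ties broken by $t$, and let $V$ be the $k$-th smallest $U_t$. The observations in $I$ lie on or below $\ell_V$, and the others lie on or above it.

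The profiled criterion is the maximum of $\tau\sum_te_t-\sum_{t\in I'}e_t$ over sets $I'$ of size $k$, where $e_t=Y_t-bX_t$. At $b=\beta_0(V)$ the maximum is attained by $I$. Thus $\xi:=\sum_{t\in I}(X_t-\bar X)$ is a subgradient at that point. Consequently $\Psi_k(b)\le\xi$ for $b<\inf\beta_0$, and $\Psi_k(b)\ge\xi$ for $b\ge\sup\beta_0$. The set $I$ is a function of $U$, so (D) gives $\E[\xi]=0$.\hfill$\Box$

\section{Proofs of technical results}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:sign}}

Zeros are ignored when sign changes are counted. We use two classical facts (Basu, Pollack and Roy, 2006, Chapter 2). \emph{Descartes' rule} says that the number of positive roots of a nonzero polynomial $P$, counted with multiplicity, is at most the number of sign changes of its coefficients. The \emph{Budan--Fourier theorem} says that the number of roots in $(y,y']$ is at most the number of sign changes of $(P(y),P'(y),\dots)$ minus that of $(P(y'),P'(y'),\dots)$.

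\medskip\noindent\emph{Step 1: partial sums of extremal polynomials.}
Call
\[
P(y)=\sum_{j=0}^m(-1)^j\omega_jy^{\nu_j},\qquad\omega_j>0,\quad0\le\nu_0<\dots<\nu_m,
\]
\emph{extremal of order $m$} if it has $m$ distinct positive roots $y_1<\dots<y_m$. Put $y_0=0$ and $y_{m+1}=\infty$. By Descartes' rule these roots are simple and there are no other positive roots, so $(-1)^jP>0$ on $(y_j,y_{j+1})$. Let the head $h_j$ be the sum of the terms with index at most $j$, and the tail $g_j$ the sum of those with index at least $j$. We claim that, for $0\le j\le m$,
\begin{equation}\label{eq:ht}
(-1)^jg_j\ge0\ \text{ on }[0,y_{j+1}],\qquad(-1)^jh_j\ge0\ \text{ on }[y_j,\infty).
\end{equation}

This is clear for $m=0$. Let $m\ge1$ and assume it for order $m-1$. Dividing by $y^{\nu_0}$, we may suppose that $\nu_0=0$. By Rolle's theorem, $-P'$ is extremal of order $m-1$, with roots $\tilde y_l\in(y_l,y_{l+1})$. For $j\ge1$ its tail of index $j-1$ is $-g_j'$. Hence $(-1)^jg_j'\ge0$ on $[0,\tilde y_j]\supset[0,y_j]$, where $\tilde y_m=\infty$. As $g_j(0)=0$,
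\begin{equation}\label{eq:tail}
(-1)^jg_j\ge0\ \text{ on }[0,y_j],\qquad1\le j\le m.
\end{equation}
Applying \eqref{eq:tail} to the extremal polynomial $(-1)^my^{\nu_m}P(1/y)$ gives
\begin{equation}\label{eq:head}
(-1)^jh_j\ge0\ \text{ on }[y_{j+1},\infty),\qquad0\le j\le m-1.
\end{equation}
On the remaining interval $[y_j,y_{j+1}]$ we write, with $h_{-1}=g_{m+1}=0$,
\[
(-1)^jg_j=(-1)^jP+(-1)^{j-1}h_{j-1},\qquad(-1)^jh_j=(-1)^jP+(-1)^{j+1}g_{j+1}.
\]
All terms on the right are nonnegative there, by \eqref{eq:tail} and \eqref{eq:head}. This proves \eqref{eq:ht}.

\medskip\noindent\emph{Step 2: derivatives of the heads.}
For every extremal $P$ and every $d\ge0$,
\begin{equation}\label{eq:der}
(-1)^jh_j^{(d)}\ge0\ \text{ on }[y_j,\infty).
\end{equation}
We use induction on $d$. The case $d=0$ is \eqref{eq:ht}, and the case $j=0$ is obvious. Let $j,d\ge1$. If $\nu_0=0$, then $-h_j'$ is the head of index $j-1$ of $-P'$, and $\tilde y_{j-1}<y_j$, where $\tilde y_0=0$. If $\nu_0>0$, then $P(0)=0$, so $P'$ is extremal of order $m$ with its $j$-th root below $y_j$, and $h_j'$ is its head of index $j$. In both cases the induction hypothesis gives \eqref{eq:der}.

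\medskip\noindent\emph{Step 3: from one variable to $N$.}
We use the standard correspondence between polynomials and their polar forms (Ramshaw, 1989). The functions $Q=\sum_{l=0}^Nq_l\pi_l$ are exactly the symmetric functions on $[0,1]^N$ that are affine in each coordinate, and $q_l$ is the value of $Q$ at a vertex with $l$ ones. Put $P_Q(y):=\sum_l\binom Nlq_ly^l$, so that
\[
Q(u,\dots,u)=(1-u)^NP_Q\big(u/(1-u)\big).
\]
For $0\le a<a'\le1$, let $q_l[a,a']$ be the value of $Q$ at a point with $l$ coordinates equal to $a'$ and the rest equal to $a$. On $[a,a']^N$, every value of $Q$ is a convex combination of these $N+1$ numbers. Expanding $Q(u,\dots,u)$ at $u=(a+z)/(1+z)$, one coordinate at a time, gives
\[
\sum_l\binom Nlq_l[a,1]\,z^l=(1-a)^NP_Q\Big(\frac{a+z}{1-a}\Big).
\]
Therefore
\begin{equation}\label{eq:taylor}
q_l[a,1]\ \text{ has the sign of }\ P_Q^{(l)}\big(a/(1-a)\big).
\end{equation}

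Let $\ch[a,a']$ be the number of sign changes of $(q_l[a,a'])_l$. Suppose that $Q\not\equiv0$ and $a<c<a'$. Rescale $[a,a']$ to $[0,1]$, and combine \eqref{eq:taylor} with the Budan--Fourier theorem. This gives the first inequality below, and reflection gives the second:
\begin{equation}\label{eq:bf}
\begin{aligned}
\ch[c,a']&\le\ch[a,a']-\#\{u\in(a,c]:Q(u,\dots,u)=0\},\\
\ch[a,c]&\le\ch[a,a']-\#\{u\in[c,a'):Q(u,\dots,u)=0\}.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: construction.}
Put $y_j=v_j/(1-v_j)$ for $1\le j\le m$. Some nonzero linear combination $P$ of $y^{\nu_0},\dots,y^{\nu_m}$ vanishes at these $m$ points. By Descartes' rule its coefficients are nonzero and alternate in sign, so we may take $P$ extremal. Let $\lambda_j:=\omega_j/\binom N{\nu_j}$. Then $P_A=P$ and $P_{H_j}=h_j$. In particular, $(-1)^jA(u,\dots,u)>0$ for $u\in(v_j,v_{j+1})$.

For $Q=A$ we have $\ch[0,1]=m$. By \eqref{eq:bf}, $\ch[v_j,1]\le m-j$, and then $\ch[v_j,v_{j+1}]=0$. So $A$ has one weak sign on $[v_j,v_{j+1}]^N$, and that sign must be $(-1)^j$.

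The assertion for $H_j$ follows from \eqref{eq:der} and \eqref{eq:taylor}. For $G_j$, consider
\[
(-1)^mA(1-p_1,\dots,1-p_N)=\sum_l(-1)^{m-l}\lambda_l\pi_{N-\nu_l}(p).
\]
This function has the same form as $A$, with diagonal roots $1-v_m<\dots<1-v_1$. The assertion for its head of index $m-j$ is the assertion for $G_j$.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:weak}}

The derivative of $u\mapsto\ell_u(x_t)$ is $\kappa/w(u)+x_t\beta_0'(u)$. For large $\kappa$ it is positive, and the densities are uniformly $O(1/\kappa)$. Fix $x_s<x_t$ and condition on $U_s=v$. Up to null sets, $\{\eps_{st}=-1\}=\{U_t\le v\}$ and $\{B_{st}\le b\}=\{U_t\le v_\kappa\}$, where
\[
v_\kappa:=F_t\big(\ell_v(x_t)+(x_t-x_s)(b-\beta_0(v))\big).
\]
The quantity $\kappa(v_\kappa-v)$ is bounded, and it converges to $(x_t-x_s)(b-\beta_0(v))w(v)$ for $0<v<1$. When $U_t$ lies between $v$ and $v_\kappa$, the slope $B_{st}$ lies between $\beta_0(v)$ and $b$. All levels of $\ell_{st}$ are then $v+O(1/\kappa)$. By Lemma~\ref{lem:rep} and dominated convergence,
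\[
\kappa\,\E[\Psi_k(b)]\longrightarrow\sum_{s<t}(x_t-x_s)^2\int_0^1(b-\beta_0(v))\,w(v)\binom{T-2}{k-1}v^{k-1}(1-v)^{T-k-1}\,dv .
\]
The sum equals $T\sum_t(x_t-\bar x)^2$, and the binomial probability in the integral is the density of $V_k$ divided by $T-1$.\hfill$\Box$

\end{document}
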